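# EXACT FORMULAS FOR GENERALIZED GRADIENTS OF LOCALLY LIPSCHITZ INTEGRAL FUNCTIONALS ON BANACH M-SPACES WITH THE LUSIN PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(\Omega,\mu)$ be a complete $\sigma$-finite measure space, $E$ a separable Banach space and $g:\Omega\times E\to\mathbb R$ a Carathéodory function. We study $G(x)=\int_\Omega g(s,x(s))\,d\mu(s)$ on a Banach M-space $X$, that is, on a possibly non-solid Banach $L^\infty$-module continuously embedded in $L^0(\Omega,E)$. Suppose that $X$ has the Lusin property: every measurable function agrees with an element of $X$ outside an arbitrarily small set. We prove that, whenever $G$ is Lipschitz near $x$, Clarke's generalized gradient $\partial_CG(x)$ *equals* the set of measurable selections of $\partial_Cg(\cdot,x(\cdot))$. No growth or regularity condition on $g$ is needed. Among the M-spaces of full support that embed in a weighted $L^1$-space, the Lusin property is necessary for this conclusion. On spaces with this property we also characterize the local Lipschitz continuity of $G$. In particular, if $\mu$ is atomless and $G$ is finite on an open set, then $G$ is locally Lipschitz there if and only if none of its directional derivatives there equals $-\infty$.

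2020 *Mathematics Subject Classification*: Primary 49J52; Secondary 46E30, 46E40, 47H30.

*Key words and phrases*: generalized gradient, integral functional, Banach M-space, Köthe–Bochner space, Orlicz space, Lusin property, automatic Lipschitz continuity.

**Introduction.** This paper concerns the relation between $\partial_CG(x)$ and the set $N(x)$ of weak\* measurable selections of $s\mapsto\partial_Cg(s,x(s))$. The inclusion $\partial_CG(x)\subset N(x)$ is due to Clarke and to Aubin and Clarke for Lebesgue spaces [3, 6], and to Płuciennik, Tian and Wang for Musielak–Orlicz spaces with a $\Delta_2$-condition [17]. Nguyêñ and Pączka [16] proved it for Köthe–Bochner spaces and for a class of non-solid Banach M-spaces. They impose majorant and measurability conditions which make $G$ Lipschitz on all balls, and they obtain equality when $g$ is regular in Clarke's sense.

We remove these conditions, and we determine the spaces and integrands for which the theorem holds with equality. For a Carathéodory integrand and a separable $E$, our results are as follows.

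1. The inclusion holds on *every* Banach M-space, provided that $G$ is Lipschitz near $x$ and almost every $g(s,\cdot)$ is Lipschitz near $x(s)$ (Theorem 3.1).
2. If $X$ has the Lusin property, then Lipschitz continuity of $G$ near $x$ alone gives $\partial_CG(x)=N(x)$ (Theorem 3.2). Hence the inclusions of [16] are equalities, for regular and non-regular integrands alike.
3. If $X$ has full support, embeds in a weighted $L^1$-space and lacks the Lusin property, then equality fails for some Lipschitz $G$ (Theorem 4.1).
4. Let $X$ have the Lusin property and let $G$ be finite at one point of a connected open set $U$. Then $G$ is locally Lipschitz on $U$ exactly when, for each $y\in U$, almost every $g(s,\cdot)$ is Lipschitz near $y(s)$ and $N(y)$ lies in the associate space. No bound on $N$ is assumed. A second criterion uses directional derivatives (Theorem 5.2).

On Lebesgue spaces, equality without regularity is known. Ioffe [14] described the absolutely continuous subgradients on $L^\infty$. Giner [11, Theorem 3.3] proved equality on separable atomless $L^p(\Omega,\mathbb R^m)$, $1<p<\infty$, under a lower growth bound; see also [9, 12], and [10] for Lipschitz properties on $L^p$. The closest recent work is by Evgeniev [7], who builds on [8]. He treats $L^p\times L^r$ with finite exponents and separable reflexive range spaces, and also $L^\infty\times L^1$ under a stronger hypothesis. For finite exponents, [7] and [11] allow $G$ to be merely lower semicontinuous, if the integrand is pointwise locally Lipschitz and the subdifferential of $G$ is nonempty.

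In Theorem 6.1 we extend this result too. It holds for every separable $E$ and every M-space with absolutely continuous norm that lies between a weighted $L^\infty$-space and a weighted $L^1$-space. Up to singular functionals, it holds on every Köthe–Bochner space.

Several of our devices have predecessors. Exchanging two functions on a measurable set is standard in this subject [7, 9]. Lemma 2.3 is a counterpart for functions of [8, Lemma 3.2], which rests on a lemma of Treiman. The countable additivity in Step 3.2 is noted, for abstract decomposable spaces, in [7, Proposition 2.6], with a reference to Hiai [13]. The disjoint-support constructions and the continuity argument of Section 5 follow Krasnosel'skii's method for superposition operators (see [2]).

Sections 1 and 2 contain terminology and lemmas. The formula is proved in Section 3. Sections 4 and 5 treat its hypotheses on $X$ and on $G$, respectively. Section 6 deals with lower semicontinuous functionals.

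## 1. Terminology and known facts

Throughout, $(\Omega,\mathfrak A,\mu)$ is a complete $\sigma$-finite measure space and $\nu$ is a probability measure equivalent to $\mu$. Convergence in measure refers to $\nu$. The real Banach space $(E,|\cdot|)$ is nonzero and separable, and $D\subset E$ is an enumerated countable dense $\mathbb Q$-linear subspace. The space $L^0(E)$ of classes of measurable functions is complete for the F-norm $d(h)=\int\min(1,|h|)\,d\nu$. Unless stated otherwise, integrals are over $\Omega$ with respect to $\mu$. Closed balls are written $B_X(x,r)$.

A *Banach function space* is a Banach space continuously embedded in $L^0(E)$. Such a space $(X,\|\cdot\|)$ is a *Banach M-space* if $\theta x\in X$ and $\|\theta x\|\le\|\theta\|_\infty\|x\|$ for $\theta\in L^\infty$ and $x\in X$. For $E=\mathbb R^m$ the continuity of the embedding is automatic [15]. The $M_+$-spaces of [16] become M-spaces under the equivalent norm $\sup_{|\theta|\le1}\|\theta x\|$.

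If the sets $A_n$ are disjoint and $\sum\|w_n\|<\infty$, then the pointwise sum $\sum 1_{A_n}w_n$ belongs to $X$ and

$$\Big\|\sum 1_{A_n}w_n\Big\|\le\sum\|w_n\|. \tag{1.1}$$

Indeed, the series converges in $X$, and therefore in measure.

We use the following conditions on a Banach function space $X$.

- $(L)$ *The Lusin property.* For all $h\in L^0(E)$ and $\varepsilon>0$ there is $y\in X$ with $\nu\{y\ne h\}<\varepsilon$.
- $(S1)$ There is a measurable $\alpha>0$ such that $h\in L^0(E)$ and $|h|\le\alpha$ imply $h\in B_X(0,1)$.
- $(S2)$ There is a measurable $\beta>0$ such that $\int\beta|y|\le\|y\|$ for all $y\in X$.

Truncation shows that $(S1)$ implies $(L)$. The embeddings required in condition $(M_\infty)$ of [16] are $(S1)$ and $(S2)$. Both hold for a Köthe–Bochner space $K(E)$, which we always take with $\operatorname{supp}K=\Omega$, because $K$ and $K'$ contain strictly positive functions [20].

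If an M-space $X\subset L^0(\mathbb R^m)$ has full vector support, as in [16, Section 3], then it contains $m$ functions whose values form a basis a.e. [15]. Truncating the coordinates of $h$ in this basis gives $(L)$.

The *associate space* $X'$ consists of the weak\* measurable $\zeta:\Omega\to E^*$ such that $\langle\zeta,v\rangle\in L^1$ for all $v\in X$. By the closed graph theorem, $v\mapsto\int\langle\zeta,v\rangle$ belongs to $X^*$. We denote this functional by $\zeta$ too.

In Sections 2–5, $g$ is a Carathéodory function. We write $g(y)$ for $s\mapsto g(s,y(s))$, and $G(y)=\int g(y)$. We call $G$ *finite* at $y$ if $g(y)\in L^1$. Lipschitz continuity of $G$ includes finiteness. For a positive number or a positive measurable function $t$, put

$$q(y,t,v)=\frac{g(y+tv)-g(y)}{t}.$$

For a function $f$ that is Lipschitz near a point $u$ of a Banach space,

$$f^\circ(u;v)=\limsup_{u'\to u,\ t\downarrow0}\frac{f(u'+tv)-f(u')}{t},\qquad \partial_Cf(u)=\{u^*:u^*\le f^\circ(u;\cdot)\}.$$

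The function $f^\circ(u;\cdot)$ is sublinear and continuous [6].

We say that $g$ is *Lipschitz along* $x$ if, for a.e. $s$, the function $g(s,\cdot)$ is Lipschitz on some neighbourhood of $x(s)$. Nothing is required of the constants or the neighbourhoods. In this case $g^\circ(x;v)$ denotes $s\mapsto g^\circ(s,x(s);v(s))$. This function is measurable, since the upper limit may be taken over $x(s)+D$ and rational steps. As above, $N(x)$ is the set of weak\* measurable $\zeta$ with $\zeta(s)\in\partial_Cg(s,x(s))$ a.e.

We need two theorems of functional analysis. A continuous linear bijection between complete metrizable topological vector spaces is a homeomorphism [19, Corollary 2.12]. By the Hahn–Banach–Kantorovich theorem [1, Chapter 1], a linear map from a subspace of a vector space into $L^0(\mathbb R)$, dominated by a sublinear map defined on the whole space, has a linear extension with the same domination.

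## 2. Auxiliary lemmas

The first lemma shows that $(L)$ carries control of norms with it.

**LEMMA 2.1.** *Let $Z$ be a Banach function space with $(L)$, and let $h_n\to0$ in measure. Then there are $z_n\in Z$ with $\|z_n\|_Z\to0$ and $\nu\{z_n\ne h_n\}\to0$.*

*Proof.* Put $[h]=\inf\{\|z\|_Z+\nu\{z\ne h\}:z\in Z\}$. This function is subadditive, and $[\lambda h]\le[h]$ for $|\lambda|\le1$. By $(L)$, $[\lambda h]\to0$ as $\lambda\to0$. Also, $[f_n]\to0$ implies $f_n\to0$ in measure. Thus $[\cdot]$ is an F-norm on $L^0(E)$ which is at least as strong as $d$.

We check completeness. Let $[f_n]<2^{-n}$, and choose $z_n$ with $\|z_n\|_Z+\nu\{z_n\ne f_n\}<2^{-n}$. The series $\sum z_n$ converges in $Z$. By the Borel–Cantelli lemma, at a.e. point $f_n=z_n$ for large $n$. So $\sum f_n$ converges in measure to some $f$. Outside $\bigcup_{n>j}\{z_n\ne f_n\}$ we have $f-\sum_{n\le j}f_n=\sum_{n>j}z_n$. Hence $[f-\sum_{n\le j}f_n]\le2^{-j}$.

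By the open mapping theorem, $[\cdot]$ and $d$ define the same topology. Therefore $[h_n]\to0$. ∎

The next lemma replaces the U-property and the majorants of [16].

**LEMMA 2.2.** *Let $X$ be a Banach M-space, let $G$ be $\kappa$-Lipschitz on $B_X(x,2r)$, and let $v\in X$.*

*(a) If $t:\Omega\to(0,\tau]$ is measurable and $\|y-x\|+\tau\|v\|\le r$, then $\int|q(y,t,v)|\le\kappa\|v\|$.*

*(b) If $y_n\to x$ in $X$ and the positive numbers $t_n$ tend to $0$, then, along a subsequence, $y_n\to x$ a.e. and $\sup_n|q(y_n,t_n,v)|\in L^1$.*

*Proof.* Given $z,z'\in B_X(x,r)$, let $P=\{g(z')\ge g(z)\}$, $a=1_Pz+1_{P^c}z'$ and $b=1_Pz'+1_{P^c}z$. Then

$$a,b\in B_X(x,2r),\qquad\|b-a\|=\|z'-z\|,\qquad g(b)-g(a)=|g(z')-g(z)|. \tag{2.1}$$

It follows that $\int|g(z')-g(z)|\le\kappa\|z'-z\|$.

For $\delta>0$ put $k(s)=\lfloor t(s)/\delta\rfloor$. Where $k\ge1$, the quotient $q(y,k\delta,v)$ is the mean of the quotients $q(y+j\delta v,\delta,v)$, $0\le j<k$. Let $j(s)$ be the first index at which the modulus is largest, and put $j(s)=0$ where $k(s)=0$. The functions $z=y+j\delta v$ and $z'=z+\delta1_{\{k\ge1\}}v$ lie in $B_X(x,r)$. Hence

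$$\int_{\{k\ge1\}}|q(y,k\delta,v)|\le\frac1\delta\int|g(z')-g(z)|\le\kappa\|v\|.$$

As $\delta\to0$, $k\delta\to t$ pointwise, and Fatou's lemma gives (a).

For (b), pass to a subsequence such that $y_n\to x$ a.e. and $\sum\|y_n-x\|+\sup t_n\|v\|\le r$. Fix $j$, and let $n(s)\le j$ be the first index maximizing $|q(y_n,t_n,v)(s)|$. By (1.1), part (a) applies to $y(s)=y_{n(s)}(s)$ and $t(s)=t_{n(s)}$. Thus $\int\max_{n\le j}|q(y_n,t_n,v)|\le\kappa\|v\|$. Now let $j\to\infty$. ∎

**LEMMA 2.3.** *Let $g$ be Lipschitz along $x$, let $v\in L^0(E)$, and let the positive numbers $t_n$ tend to $0$. Then there are $h_n\in L^0(E)$ such that $h_n\to0$ uniformly and $q(x+h_n,t_n,v)\to g^\circ(x;v)$ in measure.*

*Proof.* Let $S_{j,n}$ be the set of $s$ for which some $e\in D$ with $|e|<1/j$ satisfies

$$q(x+e,t_n,v)(s)>c:=g^\circ(x;v)(s)-1/j.$$

Fix $j$. For a.e. $s$ there are $u\in E$ and $\lambda>0$ with $|u|+\lambda|v(s)|<1/j$ and $q(x+u,\lambda,v)(s)>c$. For large $n$ this inequality persists with $\lambda$ replaced by $\lfloor\lambda/t_n\rfloor t_n$. The new quotient is a mean of quotients with step $t_n$, so one of these exceeds $c$. By continuity, $s\in S_{j,n}$. Hence $\nu(S_{j,n})\to1$ as $n\to\infty$.

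Choose $j_n\to\infty$ so slowly that $\nu(S_{j_n,n})\to1$. Let $h_n(s)$ be the first admissible $e$ on $S_{j_n,n}$, and $0$ elsewhere. This gives the lower estimate in measure. The upper estimate follows from $\limsup_nq(x+h_n,t_n,v)\le g^\circ(x;v)$ a.e. ∎

**LEMMA 2.4.** *Let $g$ be Lipschitz along $x$, and let $V$ be a linear subspace of $L^0(E)$.*

*(a) If $\Lambda:V\to L^0(\mathbb R)$ is linear and $\Lambda v\le g^\circ(x;v)$ on $V$, then some $\zeta\in N(x)$ satisfies $\Lambda v=\langle\zeta,v\rangle$ on $V$. In particular, for each $v\in L^0(E)$ there is $\zeta\in N(x)$ with $\langle\zeta,v\rangle=g^\circ(x;v)$.*

*(b) Let $V$ be stable under multiplication by indicator functions, and let $\gamma:V\to\mathbb R$ be linear. Suppose that $A\mapsto\gamma(1_Av)$ is countably additive for each $v\in V$, and that $\gamma(v)\le\int g^\circ(x;v)$ whenever $g^\circ(x;v)\in L^1$. Then there is $\zeta\in N(x)$ such that $\langle\zeta,v\rangle\in L^1$ and $\gamma(v)=\int\langle\zeta,v\rangle$ for all $v\in V$.*

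*Proof.* (a) Extend $\Lambda$ to $L^0(E)$, keeping the domination. Then $|\Lambda v|\le\ell|v|$, where $\ell=\sup\{g^\circ(x;e):e\in D,\ |e|\le1\}$ is finite a.e. Outside one null set, $e\mapsto(\Lambda e)(s)$ is $\mathbb Q$-linear on $D$ and dominated by $g^\circ(s,x(s);\cdot)$. It extends to an element $\zeta(s)\in\partial_Cg(s,x(s))$, and $\zeta$ is weak\* measurable.

For each $v$ we have $|\Lambda v-\langle\zeta,v\rangle|\le2\ell|v-e|$ a.e., simultaneously for all $e\in D$. Hence $\Lambda v=\langle\zeta,v\rangle$. For the last assertion take $V=\mathbb Rv$ and $\Lambda(\lambda v)=\lambda g^\circ(x;v)$.

(b) Let $\Lambda v\in L^1$ be the Radon–Nikodym density of $A\mapsto\gamma(1_Av)$. The map $\Lambda$ is linear. We have $\int_A\Lambda v\le\int_Ag^\circ(x;v)$ for every $A$ on which $g^\circ(x;v)$ is integrable. So $\Lambda v\le g^\circ(x;v)$, and (a) applies. ∎

## 3. Lipschitz integral functionals on Banach M-spaces

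**THEOREM 3.1.** *Let $X$ be a Banach M-space, and let the Carathéodory function $g$ be Lipschitz along $x\in X$. If $G$ is Lipschitz near $x$, then $\partial_CG(x)\subset N(x)\cap X'$.*

*Proof.* Let $\gamma\in\partial_CG(x)$ and $v\in X$. Steps 3.1–3.2 verify the hypotheses of Lemma 2.4(b) with $V=X$.

*Step 3.1: If $g^\circ(x;v)\in L^1$, then $G^\circ(x;v)\le\int g^\circ(x;v)$.* Choose $y_n\to x$ and $t_n\downarrow0$ with $\int q(y_n,t_n,v)\to G^\circ(x;v)$. Along the subsequence given by Lemma 2.2(b), the quotients have an integrable majorant, and their upper limit is at most $g^\circ(x;v)$ a.e. Apply Fatou's lemma.

*Step 3.2: The set function $A\mapsto\gamma(1_Av)$ is countably additive.* Let $A_n\downarrow\emptyset$. Since $\gamma(1_{A_n}v)\le G^\circ(x;1_{A_n}v)$, there are $y_n\to x$ and $t_n\downarrow0$ with

$$\gamma(1_{A_n}v)\le\frac1n+\int_{A_n}q(y_n,t_n,v).$$

By Lemma 2.2(b), every subsequence has a further subsequence along which the right side tends to $0$. So $\limsup\gamma(1_{A_n}v)\le0$. Replacing $v$ by $-v$ gives $\gamma(1_{A_n}v)\to0$. ∎

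**THEOREM 3.2.** *Let $X$ be a Banach M-space with $(L)$, let $g$ be a Carathéodory function, and let $G$ be Lipschitz near $x\in X$. Then $g$ is Lipschitz along $x$, $N(x)\subset X'$, and*

$$G^\circ(x;v)=\int_\Omega g^\circ(s,x(s);v(s))\,d\mu(s)\quad(v\in X),\qquad\partial_CG(x)=N(x). \tag{3.1}$$

*Moreover, let $Z$ be any Banach function space with $(L)$ that is continuously embedded in $X$, and put $G_Z(z)=G(x+z)$ for $z\in Z$. Then $\partial_CG_Z(0)=\{\zeta|_Z:\zeta\in N(x)\}$.*

*Proof.* The proof consists of Steps 3.3–3.5. Let $\kappa$ be a Lipschitz constant of $G$ near $x$.

*Step 3.3: The function $g$ is Lipschitz along $x$.* Let $A$ be the set of $s$ such that for every $n$ there are $e,e'\in D$ with

$$|e|,|e'|<n^{-2},\qquad|g(s,x(s)+e')-g(s,x(s)+e)|>n^2|e'-e|.$$

The set $A$ is measurable, and we must show that it is null. For $s\in A$ take the first such pair, and put

$$h_n(s)=e,\qquad t_n(s)=n|e'-e|,\qquad w_n(s)=(e'-e)/t_n(s).$$

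Outside $A$ put $h_n=w_n=0$ and $t_n=1/n$. Then $0<t_n\le2/n$, both $h_n$ and $w_n$ tend to $0$ uniformly, and $|q(x+h_n,t_n,w_n)|>n$ on $A$.

By Lemma 2.1 there are $z_n,v_n\to0$ in $X$ which agree with $h_n,w_n$ outside sets of measure tending to $0$. For large $n$, Lemma 2.2(a) gives

$$\int|q(x+z_n,t_n,v_n)|\le\kappa\|v_n\|\to0.$$

Thus $q(x+h_n,t_n,w_n)\to0$ in measure, and $\nu(A)=0$.

*Step 3.4: The formula for $G^\circ$.* Fix $v\in X$. By Lemmas 2.3 and 2.1 there are $z_n\to0$ in $X$ such that $q(x+z_n,1/n,v)\to g^\circ(x;v)$ in measure. By Lemma 2.2(b), a subsequence is dominated in $L^1$. Hence $g^\circ(x;v)\in L^1$ and, along that subsequence,

$$\int g^\circ(x;v)=\lim_n\int q(x+z_n,1/n,v)\le G^\circ(x;v).$$

Step 3.1 gives the opposite inequality.

*Step 3.5: The gradients.* Every $\zeta\in N(x)$ satisfies $-g^\circ(x;-v)\le\langle\zeta,v\rangle\le g^\circ(x;v)$. By Step 3.4, $\zeta\in X'$ and $\zeta\in\partial_CG(x)$. Together with Theorem 3.1, this proves (3.1).

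If Lemma 2.1 is applied to $Z$ in Step 3.4, then $z_n\to0$ in $Z$. This gives $G_Z^\circ(0;v)\ge G^\circ(x;v)$ for $v\in Z$. The opposite inequality follows from the continuity of the embedding. By the Hahn–Banach theorem, $\partial_CG_Z(0)$ consists of the restrictions of the elements of $\partial_CG(x)$. ∎

**REMARK 3.3.** The space $Z$ need not be an M-space. On the circle, with $E=\mathbb R$ and $X\supset L^\infty$, it may be the space of continuous functions. By Menshov's correction theorem [4], it may also be the space of uniformly convergent Fourier series.

**REMARK 3.4.** Suppose that $X\subset L^0(\mathbb R^m)$ has an arbitrary vector support, as in [16, Remark 3.4]. Let $P(s)$ be the orthogonal projection onto that support. The M-space $X\oplus(I-P)L^\infty(\Omega,\mathbb R^m)$ has $(L)$. Applying Theorem 3.2 there to $g(s,P(s)u)$ gives (3.1) for $X$, with $g(s,\cdot)$ restricted to the vector support.

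**REMARK 3.5.** Separability of $E$ cannot be omitted. Let $\Omega=[0,1]$, $E=\ell^2([0,1])$ and $g(s,u)=\min(|u_s|,|u_0|)$. Strongly measurable functions are essentially separably valued, so $G=0$ on $L^2(\Omega,E)$. Yet the coordinate functional $u\mapsto u_0$ belongs to $\partial_Cg(s,0)$ for every $s$.

## 4. Banach M-spaces without the Lusin property

**THEOREM 4.1.** *Let $X$ be a Banach M-space which satisfies $(S2)$ and contains a function that is nonzero a.e. Suppose that $(L)$ fails. Then there is a Carathéodory function $g$, Lipschitz in its second variable, such that $G$ is Lipschitz on $X$ and $\partial_CG(0)=\{0\}$, while $N(0)\cap X'$ contains a nonzero functional.*

*Proof.* Let $W$ be the closure of $B_X(0,1)$ in $L^0(E)$. This set is absolutely convex, bounded and complete in $L^0(E)$, and it is stable under multiplication by measurable $\theta$ with $|\theta|\le1$. Hence $\widetilde X=\bigcup_nnW$ is a Banach M-space with unit ball $W$. We proceed in Steps 4.1–4.3.

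*Step 4.1: The space $\widetilde X$ fails $(L)$.* Suppose otherwise, and fix $h\in L^0(E)$ and $\varepsilon>0$. By Lemma 2.1 there are $\rho_k\downarrow0$ such that every $f$ with $d(f)<\rho_k$ agrees with an element of $2^{-k}W$ outside a set of $\nu$-measure less than $2^{-k}\varepsilon$.

After multiplying $h$ by a positive constant, we may assume that $f_1:=h$ satisfies $d(f_1)<\rho_1$. Given $f_k$, take the corresponding $\tilde y_k\in2^{-k}W$. Then choose $y_k\in B_X(0,2^{-k})$ such that $f_{k+1}:=\tilde y_k-y_k$ satisfies $d(f_{k+1})<\rho_{k+1}$.

Outside a set of measure less than $\varepsilon$, we have $h=y_1+\dots+y_k+f_{k+1}$ for all $k$. There $h$ agrees with $\sum y_k\in X$. So $X$ has $(L)$, a contradiction.

*Step 4.2: Targets which the unit ball rarely approaches.* Take $h$ for which $(L)$ fails in $\widetilde X$. The sets $S$ with $1_Sh\in\widetilde X$ are stable under measurable subsets and finite unions, and their $\nu$-measures are bounded away from $1$. By exhaustion there is a set $A$ of positive measure such that

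$$1_Sh\notin\widetilde X\quad\text{for all }S\subset A\text{ with }\nu(S)>0. \tag{4.1}$$

In particular $h\ne0$ a.e. on $A$. Dividing by $|h|$ preserves (4.1), so we assume that $|h|=1$ on $A$.

We claim that for each $n\ge1$ there is $\delta_n\in(0,4^{-n-1}]$ such that

$$\nu\big(A\cap\{|y-4^{-n}h|<\delta_n\}\big)<2^{-n}\quad\text{for all }y\in B_X(0,1). \tag{4.2}$$

Otherwise there are $y_k\in B_X(0,1)$ and $S_k\subset A$ with $\nu(S_k)\ge2^{-n}$ and $|y_k-4^{-n}h|<1/k$ on $S_k$. A subsequence of $(1_{S_k})$ converges weakly in $L^2(\nu)$ to some $\theta\ge0$, $\theta\ne0$. By Mazur's lemma, suitable convex combinations of its tails converge to $\theta$ in measure. The same combinations of the functions $1_{S_k}y_k$ lie in $B_X(0,1)$ and converge in measure to $4^{-n}\theta h$. Thus $1_{\{\theta>c\}}h\in\widetilde X$ for every $c>0$, contrary to (4.1).

*Step 4.3: The integrand.* With $\beta$ from $(S2)$, put

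$$g(s,u)=1_A(s)\,\beta(s)\sup_{n\ge1}\big(\delta_n-|u-4^{-n}h(s)|\big)^+.$$

Then $g(s,0)=0$ and $g(s,\cdot)$ is $\beta(s)$-Lipschitz. Hence $G$ is $1$-Lipschitz and $N(0)\subset X'$.

For $s\in A$ the balls $B_E(4^{-n}h(s),\delta_n)$ are disjoint. Difference quotients ending at their centres show that $g^\circ(s,0;e)=\beta(s)|e|$ for all $e\in E$. Take $v_0\in X$ that is nonzero a.e. By Lemma 2.4(a), some $\zeta\in N(0)$ satisfies $\int\langle\zeta,v_0\rangle=\int_A\beta|v_0|>0$.

On the other hand, let $T(y)=\{g(y)\ne0\}$. By (4.2), for $\|y\|\le1$ and every $j$,

$$\nu(T(y))\le\nu\{|y|>4^{-j-1}\}+2^{-j}.$$

So $\nu(T(y))\to0$ as $y\to0$ in $X$. For every $v\in X$ it follows that

$$\frac{|G(y+tv)-G(y)|}{t}\le\int_{T(y)\cup T(y+tv)}\beta|v|\longrightarrow0\qquad(y\to0,\ t\downarrow0).$$

Hence $\partial_CG(0)=\{0\}$. ∎

**REMARK 4.2.** Let $\Omega=[0,1]$. The closure of the simple functions in $L^\infty(\Omega,\ell^2)$ has $(L)$, by Egorov's theorem. It fails $(S1)$, because its elements have compact essential range. Thus Theorem 3.2 applies to spaces outside the class of [16].

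In contrast, the M-space $\{y\in L^0(\ell^1):\sum_n\|y_n\|_\infty<\infty\}$ contains all simple functions, but Theorem 4.1 applies to it. To see that $(L)$ fails, index the coordinates by the dyadic intervals $I$ of generations $k\ge1$, and put $h_I=k^{-2}1_I$. Then $h$ is $\ell^1$-valued, but $\sum_I\|1_Sh_I\|_\infty\ge\mu(S)\sum_k2^kk^{-2}=\infty$ whenever $\mu(S)>0$.

## 5. Criteria for local Lipschitz continuity

Fix a point $x$ of a Banach M-space $X$. Call $A\in\mathfrak A$ *tame* (at $x$) if there are $r,\kappa>0$ such that

$$\int_A|g(z')-g(z)|\le\kappa\|z'-z\|\qquad(z,z'\in B_X(x,r)).$$

We use the following condition, which is void for atomless measures.

- $(A_x)$ For a.e. $s$ in each atom of $\mu$, the function $g(s,\cdot)$ is Lipschitz near $x(s)$.

**LEMMA 5.1.** *Assume $(A_x)$, and suppose that $A$ is not tame. For all $r,\kappa>0$ there are a non-tame set $A'\subset A$ and functions $a,b\in B_X(x,r)$, equal to $x$ outside $A\setminus A'$, such that*

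$$g(b)\ge g(a),\qquad\int(g(b)-g(a))>\kappa\|b-a\|. \tag{5.1}$$

*Proof.* An atom has finite measure. On it, each $z\in X$ is a.e. constant, and its value is a bounded linear function of $z$. Also, $g(s,\cdot)$ is the same function for a.e. $s$ in the atom. So $(A_x)$ makes every atom tame.

Finite unions of tame sets are tame. For each $\varepsilon>0$, the set $A$ is a finite union of atoms and of sets of $\nu$-measure less than $\varepsilon$. Hence $A$ has non-tame subsets of arbitrarily small measure.

Choose $z,z'\in B_X(x,r/2)$ with $\int_A|g(z')-g(z)|>\kappa\|z'-z\|$. Choose a non-tame $A'\subset A$ so small that this inequality also holds over $A\setminus A'$. Redefine $z$ and $z'$ to be $x$ outside $A\setminus A'$. This does not increase $\|z-x\|$, $\|z'-x\|$ or $\|z'-z\|$. The exchange (2.1) now gives $a$ and $b$. ∎

If $(A_x)$ holds and $\Omega$ is not tame, we can iterate the lemma. We obtain disjoint sets $A_n$ and functions $a_n,b_n\in B_X(x,r_n)$, equal to $x$ outside $A_n$, which satisfy (5.1) with $\kappa=\kappa_n$. The numbers $r_n,\kappa_n$ may be chosen after the first $n-1$ steps.

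Below, $G'(y;v)=-\infty$ means that $(G(y+tv)-G(y))/t$ tends to $-\infty$ as $t\downarrow0$, and not merely along some sequence.

**THEOREM 5.2.** *Let $X$ be a Banach M-space with $(L)$, let $g$ be a Carathéodory function, and let $U\subset X$ be open and connected. Suppose that $G$ is finite at some point of $U$. The following are equivalent.*

*(a) $G$ is locally Lipschitz on $U$.*

*(b) For every $y\in U$, $g$ is Lipschitz along $y$ and $N(y)\subset X'$.*

*(c) $G$ is finite on $U$, $(A_y)$ holds for all $y\in U$, and there are no $y\in U$, $v\in X$ with $G'(y;v)=-\infty$.*

*In this case (3.1) holds at every point of $U$.*

*Proof.* By Theorem 3.2, (a) implies (b), (c) and (3.1). For the converses, fix $x\in U$ and $r>0$ with $B_X(x,r)\subset U$. Each of (b) and (c) implies $(A_x)$.

It suffices to prove that $\Omega$ is tame at every such $x$. Indeed, the set where $G$ is finite is then open and closed in $U$, and $G$ is locally Lipschitz on it. Suppose that $\Omega$ is not tame at $x$. Steps 5.1–5.3 give a contradiction.

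*Step 5.1: The case (b).* Construct $A_n,a_n,b_n$ with $r_n=4^{-n}r$ and $\kappa_n=2^n$, and put $w_n=b_n-a_n$. For each $s$, bisect $[0,1]$ repeatedly. At each stage keep the half on which $\tau\mapsto g(s,a_n(s)+\tau w_n(s))$ has the larger increment, and the left half in case of a tie.

These intervals shrink to a point $\theta_n(s)$, and $\theta_n$ is measurable. The mean slopes on them do not decrease. Hence $y_n=a_n+\theta_nw_n\in B_X(x,2r_n)$ satisfies

$$g^\circ(y_n;w_n)\ge g(b_n)-g(a_n)\ge0.$$

By (1.1), $y=x+\sum(y_n-x)\in U$ and $v=\sum2^{-n}w_n/\|w_n\|\in X$. By (5.1), $\int_{A_n}g^\circ(y;v)>1$ for every $n$. Lemma 2.4(a) gives $\zeta\in N(y)$ with $\langle\zeta,v\rangle=g^\circ(y;v)\notin L^1$. This contradicts (b).

*Step 5.2: Under (c), $G$ is continuous at $x$.* It suffices to consider sequences with $\sum\|z_n-x\|\le r$ and $z_n\to x$ a.e. For a.e. $s$, the numbers $|g(z_n)-g(x)|(s)$ tend to $0$, so their supremum is attained at a first index $n(s)$. By (1.1), the function $z(s)=z_{n(s)}(s)$ belongs to $U$. Thus $|g(z)-g(x)|$ is an integrable majorant, and $G(z_n)\to G(x)$.

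*Step 5.3: The case (c).* Put $t_0=1$. Given $t_{n-1}\in(0,1]$, choose $r_n\in(0,4^{-n}r]$ such that the oscillation of $G$ on $B_X(x,3r_n)$ is at most $2^{-n}t_{n-1}$. Construct $A_n,a_n,b_n$ with $\kappa_n=1/r_n$. Put

$$e_n=r_n\frac{b_n-a_n}{\|b_n-a_n\|},\qquad\varphi_n(\tau)=G(a_n+\tau e_n)-|\tau|\quad(|\tau|\le2).$$

All the points $a_n+\tau e_n$ lie in $B_X(x,3r_n)$. By (5.1), the number $\tau'=\|b_n-a_n\|/r_n$ satisfies $\tau'<G(b_n)-G(a_n)<1$. Hence $\varphi_n(\tau')>\varphi_n(0)$.

By Step 5.2, which applies at every point of $U$, the function $\varphi_n$ is continuous. Let $\tau_n$ be a maximizer. Since $\varphi_n(\tau_n)>\varphi_n(0)$, we have

$$0<t_n:=|\tau_n|<2^{-n}t_{n-1}.$$

Put $y_n=a_n+\tau_ne_n$, $v_n=-(\operatorname{sgn}\tau_n)e_n$ and $d_n(t)=G(y_n+tv_n)-G(y_n)$. Maximality and the oscillation bound give

$$d_n(t)\le|t_n-t|-t_n,\qquad|d_n(t)|\le2^{-n}t_{n-1}\qquad(0\le t\le1). \tag{5.2}$$

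Let $y=x+\sum(y_n-x)$ and $v=\sum v_n$. Since $\sum3r_n\le r$, we have $y+tv\in U$ for $0\le t\le1$. The sets $A_n$ are disjoint, so $G(y+tv)-G(y)=\sum_jd_j(t)$.

Let $t_{n+1}<t\le t_n$. By (5.2), $d_j(t)\le-t$ for $j\le n$, $d_{n+1}(t)\le t$, and $d_j(t)\le2^{-j}t$ for $j\ge n+2$. Therefore

$$\frac{G(y+tv)-G(y)}{t}\le2-n.$$

Thus $G'(y;v)=-\infty$, contrary to (c). ∎

In particular, if $\mu$ is atomless and $X$ has $(L)$, an integral functional that is Gâteaux differentiable on an open set is locally Lipschitz there.

**COROLLARY 5.3** (of Theorems 3.2 and 5.2). *In the setting of Theorem 5.2, let $U$ be convex. Then $G$ is $\kappa$-Lipschitz on $U$ if and only if (b) holds and $\|\zeta\|_{X^*}\le\kappa$ for all $y\in U$ and $\zeta\in N(y)$.*

*Proof.* Under either hypothesis, $G$ is locally Lipschitz and $\partial_CG=N$ on $U$. The generalized gradients of a $\kappa$-Lipschitz function have norm at most $\kappa$. Conversely, by Lebourg's theorem [6, Theorem 2.3.7], $G(z')-G(z)=\gamma(z'-z)$ for some $\gamma\in\partial_CG(y)$ with $y\in[z,z']$. ∎

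Thus, of the conditions $(N1)$–$(N2)$ in [16, Lemma 3.1], only the boundedness of $N$ on balls is needed, and this remaining condition is necessary.

**EXAMPLE 5.4.** Let $\Omega$ be a bounded plane domain and $X=L^{\Phi_0}$, where $\Phi_0(u)=e^{u^2}-1$. Let $g$ be a Carathéodory function, locally Lipschitz in $u$, with $g(\cdot,0)\in L^1$. Suppose that $|u^*|\le Ce^{bu^2}$ for all $u^*\in\partial_Cg(s,u)$, where $b>0$. The set

$$U=\Big\{y\in X:\int e^{b'y^2}<\infty\text{ for some }b'>b\Big\}$$

is convex, contains $0$, and is open by Hölder's inequality. For $y\in U$ we have $N(y)\subset L^p\subset X'$ for some $p>1$. So $G$ is locally Lipschitz on $U$, and (3.1) holds there. The theorems of [16] do not cover this critical growth, since for $g=e^{u^2}$ the functional is not finite on all of $X$.

## 6. Lower semicontinuous integral functionals

Now let $g:\Omega\times E\to\mathbb R\cup\{+\infty\}$ be $\mathfrak A\otimes\mathcal B(E)$-measurable, and put $G(y)=+\infty$ if $g(y)^+\notin L^1$. If $G$ is finite and lower semicontinuous at $x$, Rockafellar's derivative [18] is

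$$G^\uparrow(x;v)=\sup_{\varepsilon>0}\ \limsup_{\substack{y\to x,\ G(y)\to G(x)\\t\downarrow0}}\ \inf_{\|w-v\|<\varepsilon}\frac{G(y+tw)-G(y)}{t},$$

and $\partial_CG(x)=\{\gamma\in X^*:\gamma\le G^\uparrow(x;\cdot)\}$. For Lipschitz $G$ this agrees with the earlier definition.

The norm of $X$ is *absolutely continuous* if $\|1_Av\|\to0$ as $\nu(A)\to0$, for each $v\in X$. A functional $\sigma\in X^*$ is *singular* if for each $v\in X$ there are sets $A_k\uparrow\Omega$ such that $\sigma(1_Av)=0$ for all measurable $A\subset A_k$.

**THEOREM 6.1.** *Let $X$ be either a Köthe–Bochner space, or a Banach M-space with $(S1)$, $(S2)$ and absolutely continuous norm. Suppose that $g$ is Lipschitz along $x$, and that $G$ is finite and lower semicontinuous at $x$. Then*

$$\partial_CG(x)=(N(x)\cap X')+\Sigma$$

*for a possibly empty set $\Sigma$ of singular functionals. If the norm is absolutely continuous, then $\partial_CG(x)$ is either empty or equal to $N(x)\cap X'$.*

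*Proof.* We may assume that $x=0$ and $g(s,0)=0$. Let $\Omega_k$ be the set where $\alpha,\beta\ge1/k$ and $g(s,\cdot)$ is $k$-Lipschitz on $B_E(0,2/k)$. These sets are measurable by the projection theorem [5, Theorem III.23]. They increase to $\Omega$ up to a null set, and $(S1)$–$(S2)$ give $\mu(\Omega_k)\le k^2$.

For $s\in\Omega_k\setminus\Omega_{k-1}$, compose $g(s,\cdot)$ with the radial retraction onto $B_E(0,2/k)$. This gives a Carathéodory function with the same germs at $0$. Therefore Lemmas 2.3 and 2.4 apply to $g$.

Let $V$ consist of the essentially bounded $v\in X$ that vanish outside some $\Omega_k$. The proof consists of Steps 6.1–6.3.

*Step 6.1: Each $\gamma\in\partial_CG(0)$ equals $\zeta+\sigma$, where $\zeta\in N(0)\cap X'$ and $\sigma|_V=0$.* Let $v\in V$ vanish outside $\Omega_k$. Given $y_n\to0$ with $G(y_n)\to0$, and $t_n\downarrow0$, put $w_n=1_{\{|y_n|\le1/k\}}v$. Then $w_n\to v$ in $X$. This follows from absolute continuity of the norm or, in the Köthe–Bochner case, from $|v-w_n|\le k\|v\|_\infty|y_n|$.

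For large $n$ we have $|q(y_n,t_n,w_n)|\le k|v|$. Fatou's lemma, applied along subsequences on which $y_n\to0$ a.e., gives

$$\gamma(v)\le G^\uparrow(0;v)\le\int g^\circ(0;v).$$

In particular $|\gamma(1_Av)|\le k\int_A|v|$. By Lemma 2.4(b), $\gamma$ is represented on $V$ by some $\zeta\in N(0)$.

For arbitrary $v\in X$, evaluate $\gamma$ at $\operatorname{sgn}\langle\zeta,v\rangle\,1_{\Omega_k\cap\{|v|\le k\}}v$ and let $k\to\infty$. This gives $\int|\langle\zeta,v\rangle|\le\|\gamma\|\,\|v\|$. So $\zeta\in X'$. The functional $\sigma=\gamma-\zeta$ vanishes on $V$, and hence is singular.

*Step 6.2: A one-sided Lipschitz estimate on large sets.* Choose $r\in(0,1]$ with $G\ge-1$ on $B_X(0,3r)$. Fix $k$ and $C\ge(1+k^2)/r$. Call a set $S\subset\Omega_k$ of positive measure *exceptional* if there are $z,h\in X$, vanishing outside $S$, such that

$$|z|\le r/k,\qquad|h|>1/k\text{ on }S,\qquad\|h\|\le r,\qquad G(z+h)<G(z)-C\|h\|.$$

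Take a maximal disjoint family of exceptional sets $S_i$, with corresponding $z_i,h_i$. The family is at most countable.

Put $H_j=\sum_{i\le j}\|h_i\|$. By $(S1)$, $\|\sum_{i\le j}z_i\|\le r$. If $H_{j-1}\le r$, then $H_j\le2r$, and so

$$-1\le G\Big(\sum_{i\le j}(z_i+h_i)\Big)\le\sum_{i\le j}G(z_i)-CH_j\le k^2-CH_j.$$

By induction, $H_j\le(1+k^2)/C\le r$ for all $j$. By $(S2)$, $\mu(S_i)\le k^2\|h_i\|$. Thus $\Omega_{k,C}=\Omega_k\setminus\bigcup S_i$ satisfies

$$\mu(\Omega_k\setminus\Omega_{k,C})\le k^2(1+k^2)/C. \tag{6.1}$$

If $z,h\in X$ vanish outside $\Omega_{k,C}$, with $|z|\le r/k$ and $\|h\|\le r$, then

$$G(z+h)\ge G(z)-(C+k^2)\|h\|. \tag{6.2}$$

Indeed, the set $\{|h|>1/k\}$ is not exceptional, by maximality, so the loss on it is at most $C\|h\|$. On its complement the loss is at most $k\int|h|\le k^2\|h\|$.

*Step 6.3: If $\gamma=\zeta+\sigma$ is as in Step 6.1 and $\eta\in N(0)\cap X'$, then $\eta+\sigma\in\partial_CG(0)$.* Fix $v\in X$, put $A=\Omega_{k,C}\cap\{|v|\le k\}$, and let $c<\gamma(1_{A^c}v)$. For each small $\varepsilon>0$, the definition of $G^\uparrow(0;1_{A^c}v)$ gives $y_n\to0$ with $G(y_n)\to0$, and $t_n\downarrow0$, such that

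$$\int_{A^c}q(y_n,t_n,w)\ge c\quad\text{whenever }\|w-v\|<\varepsilon.$$

The numbers $G(1_Ay_n)$ and $G(1_{A^c}y_n)$ have nonnegative lower limits, and their sum tends to $0$. So both tend to $0$.

By Lemma 2.3 and bounded convergence, there are $z_n$, vanishing outside $A$ and tending to $0$ uniformly, with $\int_Aq(z_n,t_n,v)\to\int_Ag^\circ(0;v)$. By $(S1)$, the functions $y_n'=z_n+1_{A^c}y_n$ tend to $0$ in $X$. Also $G(y_n')\to0$.

For large $n$, apply (6.2) with $z=z_n+t_n1_Av$ and $h=t_n1_A(w-v)$. For all $w$ with $\|w-v\|<\varepsilon$ we obtain

$$\frac{G(y_n'+t_nw)-G(y_n')}{t_n}\ge c+\int_Aq(z_n,t_n,v)-(C+k^2)\varepsilon.$$

Let $n\to\infty$, then $\varepsilon\to0$, and then $c\uparrow\gamma(1_{A^c}v)$. Since $\sigma(1_Av)=0$,

$$G^\uparrow(0;v)\ge\int_Ag^\circ(0;v)+\gamma(1_{A^c}v)\ge\int_A\langle\eta,v\rangle+\int_{A^c}\langle\zeta,v\rangle+\sigma(v).$$

By (6.1), $\nu(A^c)$ can be made arbitrarily small. Hence $G^\uparrow(0;v)\ge\int\langle\eta,v\rangle+\sigma(v)$, as claimed.

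The theorem follows with $\Sigma$ the set of all $\sigma$ arising in Step 6.1. If the norm is absolutely continuous, then $V$ is dense in $X$, so $\Sigma\subset\{0\}$. ∎

**REMARK 6.2.** Unlike Theorem 3.2, Theorem 6.1 does not extend to all M-spaces with $(S1)$ and $(S2)$. Take $X=L^2[0,1]\times L^\infty[0,1]$ and

$$g(u_1,u_2)=\min\big(1,(|u_1|-1)^+\big)\sqrt{|u_2|}.$$

Then $N(0)=\{0\}$ and $G^\uparrow(0;\cdot)\ge0$. Suppose that $v_2\ne0$. For some $\varepsilon>0$ there are arbitrarily small non-null sets $S$ on which $|v_2|>2\varepsilon$. For $y=(3\cdot1_S,0)$ and small $t$, we have $G(y)=0$ and $G(y+tw)\ge\frac12\mu(S)\sqrt{t\varepsilon}$ whenever $\|w-v\|<\varepsilon$. Hence $G^\uparrow(0;v)=+\infty$, and $\partial_CG(0)$ contains $\{0\}\times L^1$.

## References

[1] C. D. Aliprantis and O. Burkinshaw, *Positive Operators*, Springer, Dordrecht, 2006.

[2] J. Appell and P. P. Zabrejko, *Nonlinear Superposition Operators*, Cambridge Univ. Press, Cambridge, 1990.

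[3] J.-P. Aubin and F. H. Clarke, *Shadow prices and duality for a class of optimal control problems*, SIAM J. Control Optim. 17 (1979), 567–587.

[4] N. K. Bary, *A Treatise on Trigonometric Series*, Pergamon, Oxford, 1964.

[5] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, Berlin, 1977.

[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] P. Evgeniev, *Decomposability of Clarke's subdifferential of integral functionals on Lebesgue spaces*, arXiv:2612.11621 (2026).

[8] P. Evgeniev and M. Minkov, *The Clarke tangent cone to decomposable sets in Lebesgue spaces*, arXiv:2607.03195 (2026).

[9] E. Giner, *On the Clarke subdifferential of an integral functional on $L_p$, $1\le p<\infty$*, Canad. Math. Bull. 41 (1998).

[10] E. Giner, *Lipschitzian properties of integral functionals on Lebesgue spaces $L_p$, $1\le p<\infty$*, Set-Valued Anal. 15 (2007).

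[11] E. Giner, *Clarke and limiting subdifferentials of integral functionals*, J. Convex Anal. 24 (2017), 661–678.

[12] E. Giner and J.-P. Penot, *Subdifferentiation of integral functionals*, Math. Program. 168 (2018), 401–431.

[13] F. Hiai, *Representation of additive functionals on vector-valued normed Köthe spaces*, Kodai Math. J. 2 (1979), 300–313.

[14] A. D. Ioffe, *Absolutely continuous subgradients of nonconvex integral functionals*, Nonlinear Anal. 11 (1987).

[15] H. T. Nguyêñ, *On Banach function M-spaces*, Indag. Math. (N.S.) 14 (2002), 551–564.

[16] H. T. Nguyêñ and D. Pączka, *Generalized gradients for locally Lipschitz integral functionals on non-$L^p$-type spaces of measurable functions*, in: Function Spaces VIII, Banach Center Publ. 79, Warszawa, 2008.

[17] R. Płuciennik, S. Tian and Y. Wang, *Non-convex integral functionals on Musielak–Orlicz spaces*, Comment. Math. Prace Mat. 30 (1990), 113–123.

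[18] R. T. Rockafellar, *Generalized directional derivatives and subgradients of nonconvex functions*, Canad. J. Math. 32 (1980), 257–280.

[19] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, New York, 1991.

[20] M. Väth, *Ideal Spaces*, Lecture Notes in Math. 1664, Springer, Berlin, 1997.
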